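# Sharp conditions on the weights for Pareto efficiency of the convex proximal algorithm with quasidistances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papa Quiroz, Rocha, Oliveira and Gregório proved that their convex proximal algorithm has Pareto efficient accumulation points if the scalarization weights converge to a positive vector. We determine how far this hypothesis can be weakened. We take $m\ge2$ convex objectives and keep their other assumptions: a bounded initial level set, a quasidistance comparable with the Riemannian distance, and proximal parameters between two positive constants. For infinite runs of their inexact algorithm with zero subdifferential tolerances, efficiency is guaranteed if and only if no weight sequence is square summable. With exact minimization steps, it is guaranteed if and only if none is summable. A guarantee for exact steps that is uniform over all norms and dimensions has a third threshold. Weights of order $1/k$ do not suffice, even for almost Euclidean norms, and we give the exact criterion for two objectives. Finally, over all asymmetric norms, dimensions and nonnegative weights, the worst-case number of exact steps to reach weak efficiency within $\epsilon$ is asymptotic to $(m-1)\lambda D^2\log(1/\epsilon)/(2\epsilon)$. Here the proximal parameter $\lambda$, the diameter bound $D$ and a bound on the range of the objectives are fixed.

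**Mathematics Subject Classification.** 90C25, 90C29, 90C60.

**Keywords.** Proximal point algorithm, quasidistances, Pareto efficiency, scalarization weights, lower bounds.

## 1. Introduction

The proximal point method goes back to Martinet [8] and Rockafellar [15]. Bonnel *et al.* [2] carried it over to convex vector optimization. In its scalarized form, each step minimizes a regularized weighted sum of the objectives among the points that worsen none of them. In general the limit is only weakly efficient, and efficiency requires a restriction on the weights.

Versions on Hadamard manifolds appear, for example, in [12]. Moreno *et al.* [9] replaced the distance in the regularization by a quasidistance, and Rocha *et al.* [14] did so for convex multiobjective problems. Papa Quiroz, Rocha, Oliveira and Gregório [13] treated an inexact algorithm on complete Riemannian manifolds. Their Theorem 2 gives Pareto efficient accumulation points when the weight vectors $z^k$ converge to a vector with positive entries.

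In the consumer model of [13], the weights follow the changing motivation of an agent. This suggests asking how quickly an objective may be neglected without losing efficiency. Under the other hypotheses of [13, Theorem 2], we obtain three different answers. Each condition below is required of every objective $j$.

| Guarantee | Necessary and sufficient condition |
|---|---|
| Infinite inexact runs with tolerances $\varepsilon_k$ (Theorem 1) | $\sum_{k:\,z_j^k>C\varepsilon_k}(z_j^k)^2=\infty$ for all $C>0$ |
| Infinite exact runs (Theorem 2) | $\sum_k z_j^k=\infty$ |
| Exact runs with two objectives, uniformly over asymmetric norms and dimensions (Theorem 3) | $\sum_{k:\,z_j^k>C/(k+1)}z_j^k=\infty$ for all $C>0$ |

The first condition is necessary even with no residual error and a distance arbitrarily close to the Euclidean one. The third is necessary for any $m\ge 2$, already for the quasidistance of [13, Example 2] and for almost Euclidean norms. For the Euclidean norm itself, the second condition gives a uniform guarantee.

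Theorem 4 determines the worst-case cost of exact steps with changing weights and an asymmetric norm, including the leading constant. Euclidean proximal and multiobjective descent methods have $O(1/k)$ convex rates [5, 6, 16]. Here a factor $(m-1)\log(1/\epsilon)$ in the number of steps is unavoidable. We know of no earlier necessary conditions on the weights of this algorithm.

Two tools have classical ancestors. Proposition 1 is a standard type of one-step estimate; compare [11]. The auxiliary length estimate in Lemma 2 builds on the use of support functions for steepest descent curves by Manselli and Pucci [7] and Daniilidis *et al.* [3, 4].

Sections 2 to 4 contain notation and two lemmas. Section 5 states the algorithm, and Sections 6 and 7 prove the theorems. Section 8 returns to consumer demand, and Section 9 concludes.

## 2. Basic tools

Throughout, $M$ is a connected, complete, finite dimensional Riemannian manifold with distance $d$. The map $F=(F_1,\dots,F_m):M\to\mathbb R^m$, $m\ge2$, has geodesically convex components. The symbol $\preceq$ denotes the componentwise order, and $|\cdot|$ the Euclidean norm. Define
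$$E(x)=\sup_{F(y)\preceq F(x)}\ \max_j\,[F_j(x)-F_j(y)],\qquad W(x)=\sup_y\ \min_j\,[F_j(x)-F_j(y)].$$
The point $x$ is Pareto efficient exactly when $E(x)=0$, and weakly efficient exactly when $W(x)=0$. The first gap is a variant of Benson's test [1], and the second is used in [16].

We write $\partial^\circ$ for the Clarke subdifferential and $\mathcal N_X$ for the normal cone of a totally convex set $X$. For convex $f$, the inclusion $g\in\partial_\varepsilon f(x)$ means that $f(\exp_xV)\ge f(x)+\langle g,V\rangle-\varepsilon$ for all $V\in T_xM$.

## 3. Quasidistances

The quasidistances $q$ considered here satisfy the triangle inequality and, for some $\alpha,\beta>0$,
$$\alpha d\le q\le\beta d. \tag{1}$$
An *asymmetric norm* on $\mathbb R^n$ is a convex, positively homogeneous function $N$ that is positive away from $0$. Ordinary norms are included. It defines the quasidistance $q(x,y)=N(y-x)$. In logarithmic coordinates, Example 2 of [13] has this form, and with unit coefficients it is the $\ell^1$ distance.

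**Lemma 1.** *Let $\kappa>1$, and let $\{x^k\}\subset\mathbb R^n$ satisfy $\delta_k:=\inf_{l>k}|x^l-x^k|>0$ for every $k$. There is a symmetric distance $q$ with $|x-y|/\kappa\le q(x,y)\le|x-y|$ such that, for each $k$ and all $y$ near $x^{k+1}$,*
$$q(y,x^k)\ge q(x^{k+1},x^k)+|y-x^{k+1}|/\kappa. \tag{2}$$

*Proof.* The function $\phi(\tau)=\tau/\kappa+(1-1/\kappa)\tau/(1+\tau)$ is increasing and strictly concave, so $\rho(x,y)=\phi(|x-y|)$ is a distance. Put $\rho_k=\rho(x^k,x^{k+1})$. Choose $\eta_k>0$ with
$$\eta_{k+1}\le\eta_k/4,\qquad \rho_k-\eta_k\ge|x^k-x^{k+1}|/\kappa,\qquad 3\eta_k\le2\phi(\delta_k)-\phi(2\delta_k).$$
Give each link $\{x,y\}$ the cost $\rho(x,y)$, but discount the link $\{x^k,x^{k+1}\}$ by $\eta_k$. Let $q(x,y)$ be the infimum of the costs of finite chains from $x$ to $y$. This is a distance with the stated bounds.

Suppose $\rho(y,x^{k+1})\le\eta_k/3$. Consider a chain from $x^k$ to $y$ without repeated points. Let $l$ be the least index of a discounted link in it, with $l=\infty$ if there is none.

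- If $l>k$, the cost is at least $\rho(x^k,y)-\eta_k/3\ge\rho_k-2\eta_k/3$.
- If $l<k$, the chain visits $x^l$. Since $\phi(a)+\phi(b)-\phi(a+b)$ increases in both variables, $\rho(x^k,x^l)+\rho(x^l,x^{k+1})\ge\rho_k+3\eta_l$. The cost is at least $\rho_k+3\eta_l-\eta_k/3-4\eta_l/3\ge\rho_k$.
- If $l=k$, the chain starts with that link, and the remainder costs at least $|y-x^{k+1}|/\kappa$.

In each case the cost is at least $\rho_k-\eta_k+|y-x^{k+1}|/\kappa$. Since $q(x^{k+1},x^k)\le\rho_k-\eta_k$, this proves (2). □

## 4. Growing convex hulls

The next lemma is needed only for the sufficiency part of Theorem 2.

**Lemma 2.** *Given $n$ and $\gamma>0$, there is $C$ such that all points $y_0,\dots,y_p$ in the unit ball of $\mathbb R^n$ satisfy*
$$\sum_{i=1}^p\operatorname{dist}(y_i,\operatorname{conv}\{y_0,\dots,y_{i-1}\})\le\gamma L+C,\qquad L=\sum_{i=1}^p|y_i-y_{i-1}|.$$

*Proof.* Put $H_i(u)=\max_{l\le i}\langle u,y_l\rangle$. An *$r$-slice* is a subset $Q$ of $[-1,1]^n$ obtained by fixing $n-r$ coordinates. Let $T(Q)=\sum_i\max_Q(H_i-H_{i-1})$. By separation, the sum in the statement is at most $T([-1,1]^n)$.

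We prove by induction on $r$ that $T(Q)\le\gamma L+C(r,\gamma)$ for all $r$-slices and all $\gamma>0$. For $r=0$ the sum telescopes and is at most $2\sqrt n$.

Let $r\ge1$ and $0<\eta<1/2$. Call $i$ *active* if its term in $T(Q)$ is positive, and let $u_i\in Q$ attain that term. Then $H_i(u_i)=\langle u_i,y_i\rangle$. Split the active indices into consecutive groups: after a group starts at $a$, the next starts at the first active $b>a$ with $|u_b-u_a|\ge\eta$. For a group with first index $a$ and last index $c$, set
$$\varphi(u)=\langle u,y_c\rangle-H_{a-1}(u),\qquad G=\varphi(u_a).$$
If $i'<i$ are consecutive in the group, the term of $i$ is at most
$$\langle u_i,y_i-y_{i'}\rangle\le\langle u_a,y_i-y_{i'}\rangle+\eta|y_i-y_{i'}|.$$
Hence $T(Q)\le\sum G+\eta L$, where the sum is over the groups. The last group has $G\le2\sqrt n$.

For any other group, $\varphi(u_b)\ge-\sqrt n\,|y_b-y_c|$. If $G>0$, concavity gives
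$$H_c-H_{a-1}\ge\varphi\ge G/2-\eta\sqrt n\,|y_b-y_c|$$
on the segment from $u_a$ to $u_a+\eta(u_b-u_a)$. For every $(r-1)$-slice meeting this segment, the terms $a,\dots,c$ of $T$ add up to at least this amount. The segment projects onto an interval of length at least $\eta^2/\sqrt n$ in some free coordinate.

Integrate over the value of each free coordinate, sum over the coordinates and groups, and apply the induction hypothesis with $\gamma'$. This gives
$$T(Q)\le2\sqrt n+\eta(1+2\sqrt n)L+4n^{3/2}\eta^{-2}\big(\gamma'L+C(r-1,\gamma')\big).$$
Choose first $\eta$ and then $\gamma'$ small. □

## 5. The algorithm

An *instance* consists of $M,q,F,x^0$ satisfying the assumptions of [13, Theorem 2]:

- **(CA1)** $q$ satisfies (1).
- **(CA2)** $F$ is convex.
- **(CA3)** $\Omega_0=\{x:F(x)\preceq F(x^0)\}$ is bounded.
- **(CA4)** $0\preceq F$.

The parameters are $0<c_1<\lambda_k<c_2$, tolerances $\varepsilon_k\ge0$, and weights $z^k\in\mathbb R^m_+$ with $|z^k|=1$. Put
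$$h_k=\langle z^k,F\rangle,\qquad \Omega_k=\{x:F(x)\preceq F(x^k)\},\qquad q_k=q(x^{k+1},x^k).$$
The sets $\Omega_k$ are compact and totally convex.

An **inexact run** chooses $x^{k+1}\in\Omega_k$ so that, for some constant $\bar c$,
$$e^{k+1}\in\partial_{\varepsilon_k}h_k(x^{k+1})+\lambda_k\partial^\circ\big(q^2(\cdot,x^k)\big)(x^{k+1})+\mathcal N_{\Omega_k}(x^{k+1}), \tag{3}$$
$$q_k^2\le\bar c\,|F(x^{k+1})-F(x^k)|. \tag{4}$$
As in [13], either $\|e^{k+1}\|=O(q_k)$ or $\sum\|e^{k+1}\|<\infty$.

An **exact run** chooses any
$$x^{k+1}\in\operatorname{argmin}\{h_k(x)+\lambda_kq^2(x,x^k):x\in\Omega_k\}. \tag{5}$$

A run stops at a repeated iterate or at a Pareto–Clarke critical point, which for convex $F$ means a weakly efficient point. Neither test is triggered in our examples: all steps are nonzero, and some point is strictly better than every iterate in every objective.

An instance has *size* $(D,\Delta)$ if:

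- $F_i(x^0)-F_i(y)\le\Delta$ for all $i$ and all $y\in\Omega_0$;
- for all $x,y\in\Omega_0$, some geodesic $\gamma:[0,1]\to M$ from $x$ to $y$ satisfies $q(\gamma(\tau),x)\le\tau D$ for all $\tau$.

One can always take $D=\beta\operatorname{diam}\Omega_0$. For an asymmetric norm, the second requirement says that the $q$-diameter of $\Omega_0$ is at most $D$.

**Proposition 1.** *For an exact run on an instance of size $(D,\Delta)$, and $y\in\Omega_k$,*
$$h_k(x^{k+1})-h_k(y)\le2\lambda_kq_kD,\qquad \lambda_kq_k^2\le h_k(x^k)-h_k(x^{k+1}). \tag{6}$$
*If $q$ comes from an asymmetric norm $N$, then*
$$h_k(x^{k+1})-h_k(y)\le2\lambda_kq_kN(x^{k+1}-y),\qquad 2\lambda_kq_k^2\le h_k(x^k)-h_k(x^{k+1}). \tag{7}$$

*Proof.* In (5), compare $x^{k+1}$ with the point $\gamma(\tau)$ on the geodesic from $x^{k+1}$ to $y$. Use convexity and $q(\gamma(\tau),x^k)\le q_k+\tau D$, and let $\tau\downarrow0$. This gives the first inequality of (6). For an asymmetric norm, $D$ may be replaced by $N(x^{k+1}-y)$. Comparison with $x^k$ gives the second inequality of (6). For the second inequality of (7), take $y=x^k$ in the limiting argument and use $q(\gamma(\tau),x^k)=(1-\tau)q_k$. □

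**Proposition 2.** *Every exact run satisfies $\sum q_k<\infty$.*

*Proof.* On $\Omega_{k+1}$ we have $h_k\le h_k(x^{k+1})$, so $x^{k+1}$ minimizes $q(\cdot,x^k)$ there. Thus $q_k\le\beta\delta_k$, where $\delta_k=d(x^k,\Omega_{k+1})$.

By Nash's theorem [10], we may regard $M$ as isometrically embedded in a Euclidean space. Let $p$ be a point of $\Omega_{k+1}$ nearest to $x^k$. Let $\nu$ be the unit initial velocity of a minimal geodesic from $p$ to $x^k$.

A minimal geodesic from $p$ to $x\in\Omega_{k+1}$ stays in $\Omega_{k+1}$. By the first variation formula, its initial velocity $V$ satisfies $\langle\nu,V\rangle\le0$. Compactness gives $|x-p-V|\le C|x-p|^2$ for all minimal geodesics in $\Omega_0$ parametrized on $[0,1]$. Consequently the function
$$x\mapsto\langle\nu,x-p\rangle-C|x-p|^2$$
is nonpositive on $\Omega_{k+1}$ and at least $\delta_k-2C\delta_k^2$ at $x^k$. It is an affine function of $\hat x=(x,|x|^2)$, with gradient bounded independently of $k$. Therefore
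$$\delta_k\le C'\operatorname{dist}\big(\hat x^k,\operatorname{conv}\{\hat x^l:l>k\}\big)\quad\text{whenever }\delta_k\le1/(4C).$$
The remaining iterates are $1/(4C)$-separated in a compact set, so there are finitely many of them.

The map $x\mapsto\hat x$ is Lipschitz on $\Omega_0$. Apply Lemma 2 to $\hat x^K,\dots,\hat x^0$, after rescaling, with $\gamma$ small. We obtain $\sum_{k<K}q_k\le\frac12\sum_{k<K}q_k+C''$, with $C''$ independent of $K$. □

## 6. Efficiency of accumulation points

When an objective $j$ is singled out, we write $\zeta_k=z_j^k$ and $w_k=\sum_{i\ne j}z_i^k$. Then $1-\zeta_k\le w_k\le\sqrt m$.

**Theorem 1.** *Fix $\{z^k\}$, $\{\lambda_k\}$ and $\{\varepsilon_k\}$. All accumulation points of all infinite inexact runs, on all instances, are Pareto efficient if and only if*
$$\sum_{k:\ z_j^k>C\varepsilon_k}(z_j^k)^2=\infty\qquad\text{for every }j\text{ and every }C>0. \tag{8}$$
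*If (8) fails, then for every $\kappa>1$ there is a counterexample in $\mathbb R^3$ with $e^k=0$ and a symmetric $q$ satisfying $\beta/\alpha\le\kappa$. Whenever $\varepsilon_k=0$, its iterate $x^{k+1}$ is a strict local minimizer of $h_k+\lambda_kq^2(\cdot,x^k)$.*

*Proof.* Suppose an accumulation point is dominated by $y$, with a gain $\delta>0$ in objective $j$. Then $y\in\Omega_k$ for all $k$. Test (3) on a minimal geodesic from $x^{k+1}$ to $y$. Since $q(\cdot,x^k)$ is $\beta$-Lipschitz,
$$\delta\zeta_k\le h_k(x^{k+1})-h_k(y)\le\big(\|e^{k+1}\|+2c_2\beta q_k\big)\operatorname{diam}\Omega_0+\varepsilon_k.$$
By (4) and monotonicity of the objectives, $\sum q_k^2<\infty$. Under either error rule, $\sum\|e^{k+1}\|^2<\infty$. Thus (8) fails with $C=2/\delta$.

Conversely, suppose (8) fails for $j$ and $C$. Put $b_k=\max\{2^{-k},\zeta_k\}$ if $\zeta_k>C\varepsilon_k$, and $b_k=2^{-k}$ otherwise. Then $0<b_k\le1$ and $\sum b_k^2<\infty$. Choose $s_k\in[-1,1]$ with $|s_{k+1}-s_k|=b_k$, and set
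$$x^k=(r_k,s_k,t_k),\qquad r_k=2^{-k}\min_{l\le k}b_l,\qquad t_k=1+\sum_{l\ge k}b_l^2.$$
Then $b_k\le|x^{k+1}-x^k|\le\sqrt3\,b_k$. Since $t_k$ decreases strictly, Lemma 1 provides a distance $q$. Define
$$F_j(r,s,t)=\mu\big(|t|+(|s|-2)_+\big),\qquad F_i(r,s,t)=\mu r^2\quad(i\ne j),$$
where $\mu>0$ satisfies $C\mu t_0\le1$ and $\mu(2\sqrt m+1)<2c_1/\kappa^2$. This is an instance, $x^{k+1}\in\Omega_k$, and (4) holds with $\bar c=3/\mu$.

If $\zeta_k>C\varepsilon_k$, take $g=(2\mu w_kr_{k+1},0,\mu\zeta_k)$, the gradient of $h_k$ at $x^{k+1}$. Otherwise take $g=(2\mu w_kr_{k+1},0,0)$. This is an $\varepsilon_k$-subgradient, because $F_j\ge0$ and $\zeta_kF_j(x^{k+1})\le\varepsilon_k$. In both cases
$$|g|\le\mu(2\sqrt m+1)b_k<2\lambda_kq_k/\kappa.$$
By (2), the set $\lambda_k\partial^\circ(q^2(\cdot,x^k))(x^{k+1})$ contains the ball of radius $2\lambda_kq_k/\kappa$ about $0$. Hence (3) holds with $e^{k+1}=0$. If $\varepsilon_k=0$, the same estimates give strict local minimality.

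The origin is strictly better than every iterate. Every accumulation point has $r=0$ and $t=1$, and so is dominated by the origin. □

**Theorem 2.** *Fix $\{z^k\}$ and $\{\lambda_k\}$. All infinite exact runs, on all instances, converge to Pareto efficient points if and only if*
$$\sum_k z_j^k=\infty\qquad\text{for every }j. \tag{9}$$

*Proof.* Every such run converges by Proposition 2. If the limit is dominated with a gain $\delta>0$ in objective $j$, then (6) gives $\delta\zeta_k\le2c_2Dq_k$. Thus $\sum\zeta_k<\infty$.

Conversely, let $\sum\zeta_k<\infty$. In the Euclidean plane take $F_j(r,t)=\mu|t|$, $F_i(r,t)=r^2$ for $i\ne j$, and $x^0=(1,1)$. If $\mu>0$ and $\mu\sum\zeta_k\le c_1$, the exact run is
$$r_{k+1}=\frac{\lambda_kr_k}{\lambda_k+w_k}>0,\qquad t_{k+1}=t_k-\frac{\mu\zeta_k}{2\lambda_k}\ge\frac12. \tag{10}$$
Its limit is dominated by the origin. □

## 7. Bounds independent of the dimension

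For the Euclidean norm, the usual proximal inequality (compare [6]) reads
$$h_k(x^{k+1})-h_k(y)\le\lambda_k\big(|x^k-y|^2-|x^{k+1}-y|^2\big),\qquad y\in\Omega_k.$$
Summing it gives, for exact runs in every dimension,
$$E(x^K)\,\min_j\sum_{k<K}z_j^k\le c_2D^2,\qquad W(x^K)\le c_2D^2/K. \tag{11}$$
For general quasidistances, the first bound loses at most a logarithm.

**Proposition 3.** *There is $C=C(m,D,\Delta,c_2)$ such that every exact run on an instance of size $(D,\Delta)$ satisfies*
$$E(x^K)\,\min_j\sum_{k<K}z_j^k\le C\log K\qquad(K\ge2).$$

*Proof.* Fix $y\in\Omega_K$. Put $g^k=F(x^k)-F(y)$ and $G_k=\langle z^k,g^{k+1}\rangle\le\sqrt m\,\Delta$. By (6),
$$\langle z^k,g^k-g^{k+1}\rangle\ge G_k^2/(4c_2D^2).$$
If $G_k\ge1/K$, then $\sum_iz_i^k(g_i^{k+1}+1/K)\le(1+\sqrt m)G_k$. Hence some $i$ satisfies
$$g_i^k-g_i^{k+1}\ge cG_k(g_i^{k+1}+1/K),\qquad c^{-1}=4c_2D^2(1+\sqrt m).$$
Such a step divides $\prod_i(g_i^k+1/K)$ by at least $1+cG_k$. The sum of $\log(1+cG_k)$ over these steps is therefore at most $m\log(1+K\Delta)$. It follows that $\sum_{k<K}G_k\le C\log K$. Finally, $G_k\ge z_j^kg_j^K$ for every $j$. □

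Fix $\{z^k\}$ and $\{\lambda_k\}$. Call the weights *uniformly efficient* if, for all $D,\Delta$, the supremum of $E(x^K)$ tends to $0$ as $K\to\infty$. The supremum is over exact runs with at least $K$ steps, on instances of size $(D,\Delta)$, with any asymmetric norm in any dimension.

**Theorem 3.** *Consider the condition*
$$\sum_{k:\ z_j^k>C/(k+1)}z_j^k=\infty\qquad\text{for every }j\text{ and every }C>0. \tag{12}$$

*(a) Let $m\ge2$ and $\kappa>1$, and suppose (12) fails. There are $D,\Delta,\delta>0$ such that, for every $K\ge2$, some exact run on an instance of size $(D,\Delta)$ and dimension $O(\log K)$ has $E(x^K)\ge\delta$. The norm can be taken to be $\ell^1$, or to satisfy $\beta/\alpha\le\kappa$.*

*(b) For $m=2$, the weights are uniformly efficient if and only if (12) holds.*

*Proof of (a).* The run will follow a long polygon in a bounded set. A corner of the norm prevents the neglected objective from improving during most steps.

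Suppose (12) fails for $j$ and $C$. Then $\zeta_k\to0$, so $\zeta_k$ is summable over
$$S=\{k:\ \zeta_k>C/(k+1)\ \text{ or }\ \zeta_k>1/2\}.$$
Fix an integer $p\ge5$ and $\theta\in(0,1]$. Put
$$\omega=\frac4{p-1},\qquad\rho=\frac\omega5,\qquad\sigma_\nu=\frac{c_1\rho^\nu}{\sqrt m},\qquad\Psi(a,b)=\max\{\sqrt{a^2+b^2},\,|a|+\theta|b|\}.$$
Choose $\mu>0$ with
$$\frac{2\mu}{\theta c_1}\sum_{k\in S}\zeta_k\le\frac12,\qquad \mu C\le\frac{\theta c_1\rho}{2\sqrt m}. \tag{13}$$

*Step 1: step lengths.* We group the steps into consecutive *legs*, numbered from $1$. Let $\nu(k)$ be the leg of step $k$, and put $A_k=w_k\sigma_{\nu(k)}$ and $B_k=\mu\zeta_k$. Let $(a_k,b_k)$ minimize
$$\lambda_k\Psi(a,b)^2-A_ka-B_kb\qquad\text{over }a,b\ge0. \tag{14}$$
This minimizer is nonzero. A leg ends as soon as the sum of its $a_k$ is at least $2$. Denote this sum by $2L_\nu$.

Call the step *ordinary* if $B_k\le\theta A_k$. Then $A_ka+B_kb\le A_k\Psi(a,b)$, so we may and do take
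$$a_k=A_k/(2\lambda_k)\le\rho^{\nu(k)}/2,\qquad b_k=0.$$
Otherwise call it *exceptional*. Comparison with $(0,0)$ in (14) then gives $a_k,b_k\le2\mu\zeta_k/(\theta c_1)$.

We claim that all exceptional steps belong to $S$. Assume this for the steps before $k$. By (13), the exceptional ones contribute at most $1/2$ to $\sum a_l$. If $\nu(k)\ge2$, completing the previous leg therefore required $k\rho^{\nu(k)-1}/2\ge3/2$. In all cases,
$$\rho^{\nu(k)-1}\ge1/(k+1). \tag{15}$$
If $k\notin S$, then $w_k\ge1/2$, and (13) and (15) give $\theta A_k\ge\mu C/(k+1)\ge B_k$. This proves the claim.

Put $J=\nu(K)$, which is $O(\log K)$ by (15). Keep only the steps $k<K$, and set $L_J=1$ for the unfinished leg. A completed leg overshoots by less than its last step. Thus
$$L_\nu\ge1,\qquad\sum_{\nu\le J}(L_\nu-1)\le1,\qquad\sum_{k<K}b_k\le\frac12. \tag{16}$$

*Step 2: the norm.* In $\mathbb R^{J+p}$, with standard basis $\mathbf e_i$, define for $1\le\nu\le J$
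$$v_\nu=\mathbf e_\nu-\mathbf e_{\nu+p},\qquad u_\nu=v_\nu+\omega(\mathbf e_{\nu+1}+\dots+\mathbf e_{\nu+p-1}).$$
Then $\langle u_\nu,v_l\rangle\le0$ for $l<\nu$, and
$$\langle u_\nu,v_l\rangle=\begin{cases}2&l=\nu,\\ \omega&\nu<l<\nu+p,\\ -1&l=\nu+p,\\ 0&l>\nu+p.\end{cases} \tag{17}$$
Let $N_0$ be either the $\ell^1$ norm or the norm $\max\{\sqrt2|v|,\max_\nu|\langle u_\nu,v\rangle|\}$. In both cases $N_0(v_\nu)=2$ and $\langle u_\nu,\cdot\rangle\le N_0$. Set
$$N(v,t)=\Psi(N_0(v),t).$$
With the first choice and $\theta=1$, this is the $\ell^1$ norm. With the second choice, the ratio of $N(v,t)$ to $\sqrt{2|v|^2+t^2}$ lies between $1$ and $\sqrt{(1+8/(p-1))(1+\theta^2)}$. After rescaling coordinates, $\beta/\alpha\le\kappa$ for $p$ large and $\theta$ small.

*Step 3: the objectives.* Put $X_1=0$ and $X_{\nu+1}=X_\nu-L_\nu v_\nu$. Define
$$f_\nu=2\sum_{l=\nu}^J\sigma_lL_l,\qquad\varphi_\nu(\xi)=f_\nu+\sigma_\nu\langle u_\nu,\xi-X_\nu\rangle.$$
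Thus $f_{J+1}=0$, and $f_{\nu+1}\le4\sigma_\nu\rho/(1-\rho)\le\omega\sigma_\nu$.

We check that $\varphi_\nu(X_l)\le f_l$ for all $l$. Equality holds for $l=\nu,\nu+1$. For $l<\nu$ we have $\varphi_\nu(X_l)\le f_\nu\le f_l$. For $l\ge\nu+2$, (16) and (17) give
$$\langle u_\nu,X_{\nu+1}-X_l\rangle\ge\min\{\omega,(p-1)\omega-2\}=\omega,$$
so $\varphi_\nu(X_l)\le f_{\nu+1}-\omega\sigma_\nu\le0$.

Let $H=\operatorname{conv}\{X_1,\dots,X_{J+1}\}$ and
$$f=\max\{0,\varphi_1,\dots,\varphi_J\}+\operatorname{dist}_{N_0}(\cdot,H).$$
Then $f(X_l)=f_l$, and convexity gives $f=\varphi_\nu$ on $[X_\nu,X_{\nu+1}]$. Take $F_j(\xi,t)=\mu|t|$ and $F_i(\xi,t)=f(\xi)$ for $i\ne j$.

*Step 4: the run.* Define $x^k=(\xi^k,t_k)$ by
$$x^0=(0,1),\qquad\xi^{k+1}=\xi^k-\tfrac12a_kv_{\nu(k)},\qquad t_{k+1}=t_k-b_k.$$
Both $\xi^k$ and $\xi^{k+1}$ lie on $[X_{\nu(k)},X_{\nu(k)+1}]$, and $t_k\ge1/2$. For every $(\xi,t)$,
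$$h_k(\xi,t)\ge h_k(x^k)-A_kN_0(\xi^k-\xi)-B_k|t_k-t|,$$
with equality at $x^{k+1}\in\Omega_k$. By (14), $x^{k+1}$ solves (5).

The point $(X_{J+1},0)$ is strictly better than each of $x^0,\dots,x^K$, and $E(x^K)\ge\mu/2$. The partial sums of the $v_\nu$ telescope to at most $2p$ signed basis vectors. Hence (16) gives $N_0(X_l)\le4p+2$. On $\Omega_0$ we have $|t|\le1$ and $\operatorname{dist}_{N_0}(\xi,H)\le f_1\le c_1$. The size is therefore bounded independently of $K$. □

*Proof of (b).* Necessity follows from (a). For sufficiency, consider an exact run of size $(D,\Delta)$ and $y\in\Omega_K$ with, say, $F_2(x^K)-F_2(y)\ge\delta$. Write $\zeta_k=z_2^k$. We find $C,C'$, depending only on $D,\Delta,\delta,c_1,c_2$, such that
$$\sum_{k<K:\ \zeta_k>C/(k+1)}\zeta_k\le C'. \tag{18}$$
Under (12) this bounds $K$, which proves uniform efficiency.

Put
$$G_k=F_1(x^k)-F_1(y),\qquad b_k=\frac D\delta\big(F_2(x^k)-F_2(x^{k+1})\big),$$
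$$q_k'=(q_k-b_k)_+,\qquad P_k=2\lambda_kq_k/z_1^k.$$
Then $\sum b_k\le D\Delta/\delta$. By (6),
$$z_1^kG_{k+1}+\delta\zeta_k\le2\lambda_kq_kD. \tag{19}$$
Insert this bound on $\zeta_k$ in the second inequality of (7). Also apply the first inequality of (7) at step $l<k$ to the point $x^{k+1}$. We obtain
$$P_kq_k'\le G_k-G_{k+1},\qquad G_{l+1}-G_{k+1}\le P_l\sum_{i=l+1}^kq_i. \tag{20}$$
If $z_1^k=0$, then $P_k=\infty$ and $q_k'=0$, and we read their product as $0$.

*Every dyadic interval contains a small $P_l$.* If $z_1^k<1/2$, then $q_k\ge\delta/(4c_2D)$ by (19). Since $\sum q_k^2\le\Delta/c_1$, there are at most $C_0$ such indices, for a constant $C_0$.

Let $T\ge4C_0$ be a positive multiple of $4$ with $2T\le K$. At least $T/2$ indices in $[T,2T)$ satisfy both $z_1^k\ge1/2$ and $b_k\le4D\Delta/(\delta T)$. Call them *good*.

Suppose $P_k>R/T$ for all good $k$, where $R\ge32c_2D\Delta/\delta$. From $P_k\le4c_2(q_k'+b_k)$ we get $P_k\le8c_2q_k'$. By (19) and (20),
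$$G_k-G_{k+1}\ge\frac{P_k^2}{8c_2}\ge\frac{G_{k+1}^2}{8c_2D^2}.$$
Each good step thus increases $1/G_k$ by at least $1/(8c_2D^2+\Delta)$, unless $G_{k+1}=0$. After $T/4$ good steps, $G_k\le4(8c_2D^2+\Delta)/T$. The next $T/4$ good steps decrease $G_k$ by more than $R^2/(32c_2T)$. This is impossible for a large constant $R$. So some $l\in[T,2T)$ has $P_l\le\tau:=R/T$.

*Later large values of $P_k$ are paid for by $F_2$.* Consider a maximal interval $I$ of indices in $(l,\min\{4T,K\})$ on which $P_k>\tau$. Its predecessor has $P\le\tau$. By (20),
$$\sum_{k\in I}P_kq_k'\le\tau\sum_{k\in I}(q_k'+b_k).$$
All terms $(P_k-\tau)q_k'$ with $k\in I$ are nonnegative. Hence the sum of $q_k'$ over those $k\in I$ with $P_k\ge2\tau$ is at most $\sum_Ib_k$. Adding over the intervals, with all indices below $K$, gives
$$\sum_{2T\le k<4T:\ P_k\ge2\tau}q_k\le2\sum_{T\le k<4T}b_k.$$

Set $C=8RD/\delta$. For $k<4T$, (19) shows that $\zeta_k>C/(k+1)$ implies $P_k>2\tau$. It also gives $\zeta_k\le2c_2Dq_k/\delta$. Sum over $T=T_0,2T_0,4T_0,\dots$, where $T_0$ is the least admissible value. The first $2T_0$ indices contribute at most $2T_0$, and (18) follows. □

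**Remark 1.** With $z_j^k=1/(k+2)$ and the other weights bounded below, every infinite exact run has an efficient limit. Nevertheless, the gap can stay above a constant for a number of steps exponential in the dimension. In particular, $\log K$ in Proposition 3 cannot be replaced by $o(\log K)$, however close $\beta/\alpha>1$ is to $1$.

**Remark 2.** Part (b) does not extend to $m=3$. Take $z^k=(\sqrt{1-i^{-2}},1/i,0)$ when $k=i^2$ with $i\ge2$, and $z^k=(0,0,1)$ otherwise. Then (12) holds. Apply (a) to the first two objectives along the square indices. Add a coordinate $r$ with $r_0=1$, the objective $F_3=r^2$, and the norm $\sqrt{N^2+r^2}$. The subproblems separate, and the other steps move only $r$. So these weights are not uniformly efficient.

We turn to weak efficiency. Let $\lambda_k=\lambda$. Denote by $K(\epsilon)$ the supremum of the $K$ for which some exact run has $W(x^K)\ge\epsilon$. It is taken over all instances of size $(D,\Delta)$ with an asymmetric norm, all dimensions, and all nonnegative unit weights.

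**Theorem 4.** *For fixed $m\ge2$ and $\lambda,D,\Delta>0$,*
$$K(\epsilon)=(1+o(1))\,\frac{(m-1)\lambda D^2}{2\epsilon}\,\log\frac1\epsilon\qquad(\epsilon\downarrow0).$$
*The lower bound is attained with the $\ell^1$ norm.*

*Proof. Upper bound.* Choose $y$ so that all entries of $g^k=F(x^k)-F(y)$ are at least $\epsilon$ for $k\le K$. Put $a=2/(\lambda D^2)$.

Suppose all entries of $g^{k+1}$ exceed $\tau>0$, and set $Y=\sum_iz_i^k(g_i^{k+1}-\tau)$. Since $\sum_iz_i^k\ge1$, (7) gives
$$\langle z^k,g^k-g^{k+1}\rangle\ge\frac{\langle z^k,g^{k+1}\rangle^2}{2\lambda D^2}\ge\frac{(\tau+Y)^2}{2\lambda D^2}\ge a\tau Y. \tag{21}$$
Hence this step divides $\prod_i(g_i^k-\tau)$ by at least $1+a\tau$.

Fix $A>1$. Let $K_1$ be the first index with $\min_ig_i^{K_1}\le2A\epsilon$, or $K$ if there is none. Use $\tau=A\epsilon$ before $K_1$ and $\tau=(1-1/A)\epsilon$ afterwards. For small $\epsilon$,
$$(K_1-1)\log(1+aA\epsilon)\le m\log\frac\Delta{A\epsilon},$$
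$$(K-K_1)\log\big(1+a(1-1/A)\epsilon\big)\le(m-1)\log\frac\Delta\epsilon+\log(2A^{m+1}).$$
Therefore
$$\limsup_{\epsilon\downarrow0}\frac{a\epsilon K(\epsilon)}{\log(1/\epsilon)}\le\frac mA+\frac{m-1}{1-1/A}.$$
Let $A\to\infty$.

*Lower bound.* For small $\epsilon$, set
$$D'=D-2\epsilon,\quad p=\Big\lfloor\frac{\lambda D'^2}\epsilon\Big\rfloor,\quad\rho=1-\frac2p,\quad T=\Big\lfloor\frac{\log(p\Delta/(\lambda D'^2))}{\log(1/\rho)}\Big\rfloor,\quad K=(m-1)T.$$
Then $K$ has the required asymptotic value, and $\Delta\rho^T\ge\lambda D'^2/p\ge\epsilon$.

In $\mathbb R^{K+p}\times\mathbb R$ with the $\ell^1$ norm $N$, define
$$x^k=(X_k,D'/2),\qquad X_k=\frac{D'}{2p}(\mathbf e_{k+1}+\dots+\mathbf e_{k+p}),\qquad0\le k\le K.$$
The convex hull $H$ of these points and the origin has diameter $D'$.

Let $u_k$ have entries $1$ up to position $k+p$ and $-1$ afterwards. Put $U_k=(2/D')\langle u_k,\cdot\rangle$. Then $U_k(X_l)=1$ for $l\le k$, and for $l>k$,
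$$U_k(X_l)=\max\{1-2(l-k)/p,\,-1\}\le\rho^{l-k},$$
with equality at $l=k+1$. With $k_i=(i-2)T$ for $2\le i\le m$, define
$$F_1(\xi,t)=\frac{2\epsilon|t|}{D'}+\operatorname{dist}_N((\xi,t),H),\qquad F_i(\xi,t)=\max\Big\{F_1(\xi,t),\ \max_{k_i\le k<k_i+T}\Delta\rho^{k-k_i}U_k(\xi)\Big\}.$$
All objectives are nonnegative and vanish at the origin. Along $x^0,\dots,x^K$ they are nonincreasing, with values in $[\epsilon,\Delta]$. The set $\Omega_0$ lies within distance $\epsilon$ of $H$. So the instance has size $(D,\Delta)$, and $W(x^K)\ge\epsilon$.

For $k_i\le k<k_i+T$ choose
$$z_i^k=\frac{\lambda D'^2}{p\Delta\rho^{k-k_i}}\le1,\qquad z_1^k=\sqrt{1-(z_i^k)^2},$$
and let the other weights be zero. The piece $\Delta\rho^{k-k_i}U_k$ of $F_i$ is active at $x^{k+1}$. Since $q_k=D'/p$, it follows that $\partial h_k(x^{k+1})$ contains
$$2\lambda q_k\,(u_k,\theta_k),\qquad\theta_k=z_1^k\epsilon p/(\lambda D'^2)\in[0,1].$$
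The step $x^k-x^{k+1}$ is a positive multiple of $(\mathbf e_{k+1}-\mathbf e_{k+p+1},0)$. Hence $(u_k,\theta_k)\in\partial N(x^k-x^{k+1})$. Thus $x^{k+1}\in\Omega_k$ minimizes the convex function $h_k+\lambda N(x^k-\cdot)^2$, and the run is exact. □

**Remark 3.** The logarithm requires both changing weights and a non-Euclidean norm. For constant weights, the first inequality of (21) gives $W(x^K)=O(1/K)$. For the Euclidean norm, (11) does.

## 8. Application to consumer demand

In [13, Section 7], an agent with utilities $-F_i$ accepts a change that lowers no utility when the weighted gain covers the cost of changing. Under the assumptions of Section 5, Theorem 2 says that an agent who always finds the best change needs only an infinite total weight on each preference. By Theorem 1, an agent who finds only locally best changes can approach an inefficient state while giving one preference the weight $(k+2)^{-2/3}$.

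Item (2) of that section asserts efficiency when the coefficient $\beta_k$ of the cost tends to zero. This also needs a restriction on the weights. Formula (10) remains valid with $\lambda_k=\beta_k/2$. If $\sum z_j^k/\beta_k<\infty$ and $\mu$ is small, its limit is inefficient.

## 9. Conclusions

- The hypothesis on the weights in [13, Theorem 2] can be replaced, for infinite runs, by (8) and by nothing weaker. For exact steps the corresponding condition is (9).
- An arbitrarily small departure from the Euclidean norm destroys the first dimension-free estimate in (11). The quasidistance of [13, Example 2] destroys the second as well, and is asymptotically the worst asymmetric norm for it.
- The exact criterion for uniform efficiency with $m\ge3$ remains open. Condition (12) is necessary, and Proposition 3 gives a sufficient condition.
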